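\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\tih}{\tilde{\mathbf{h}}}
\newcommand{\hH}{\mathbf{h}^{\mathrm{H}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of monotonicity for nonnegative matrix factorization\\ with the $\beta$-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of F\'evotte and Idier that the standard (``heuristic'') multiplicative update for nonnegative matrix factorization (NMF) never increases the $\beta$-divergence when $\beta\in(0,1)$. We add to the criterion the divergence between the new approximation and the current one, and apply Jensen's inequality once. The resulting bound on the change in the criterion is a sum of products, and the update sets one factor of each product to zero. The argument covers all $\beta\in[0,2]$ at once and needs no convex-concave decomposition. It also yields the auxiliary function inequality that is part of the original statement. We then show that the update can increase the criterion for every $\beta\notin[0,2]$, which answers a question of the same authors.
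\end{abstract}

\begin{quote}\small
\textbf{Keywords:} Nonnegative matrix factorization, $\beta$-divergence, multiplicative updates, three-point identity, majorization-equalization.
\end{quote}

\section{Introduction}

In NMF, a nonnegative $F\times N$ matrix $\V$ is approximated by a product $\W\HH$ of nonnegative matrices of sizes $F\times K$ and $K\times N$. The factors are fitted by minimizing
\[
D(\V|\W\HH)=\sum_{f,n} d\big([\V]_{fn}\,\big|\,[\W\HH]_{fn}\big).
\]
Here $d$ will be the $\beta$-divergence \citep{basu98}, which includes the Itakura-Saito ($\beta=0$), Kullback-Leibler ($\beta=1$) and quadratic ($\beta=2$) costs.

The usual algorithm multiplies each coefficient by the ratio of the negative and positive terms of its partial derivative \citep{lee01,cic06}. It is known as the \emph{heuristic} algorithm. Its monotonicity was established by \citet{cao99} for $\beta=0$ and by \citet{kom07} for $\beta\in[1,2]$. \citet{fi11} closed the gap in two steps. Their Theorem~1, also found by \citet{naka10}, constructs an auxiliary function $G$ from the convex and concave parts of $d$. Their Theorem~2 states that for $\beta\in(0,1)$ the heuristic update does not increase $G$, and hence does not increase the criterion, although it does not minimize $G$. The later treatments known to us retain the convex-concave construction and minimize the auxiliary function, which gives a damped update when $\beta<1$ \citep{yang11,zhao18,mar23,hood26,lep26}. We know of no earlier proof for the undamped update that is simpler than the original one.

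This paper simplifies the proof of that monotonicity theorem. We use a different auxiliary function, given by one formula on all of $[0,2]$, from which monotonicity can be read off. Both theorems of \citet{fi11} are recovered in full, and no result about NMF is assumed.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:aux} constructs the auxiliary function. Section~\ref{sec:algo} deduces monotonicity and shows that the range $[0,2]$ cannot be enlarged. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definition of the $\beta$-divergence}

For $\beta\in\mathbb{R}$ and $x,y>0$, the $\beta$-divergence is
\begin{equation}\label{eq:d}
d(x|y)=\int_x^y (s-x)\,s^{\beta-2}\,\mathrm{d}s
=\frac{x^\beta+(\beta-1)\,y^\beta-\beta\,x\,y^{\beta-1}}{\beta(\beta-1)},
\end{equation}
where the fraction is read as a limit for $\beta\in\{0,1\}$. The value $x=0$ is allowed when $\beta>0$. The integral shows that $d\ge0$. It also gives, for any $\tilde y>0$,
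\[
d(x|y)-d(x|\tilde y)=\int_{\tilde y}^{y}(s-x)\,s^{\beta-2}\,\mathrm{d}s,
\qquad
d(y|\tilde y)=\int_{\tilde y}^{y}(y-s)\,s^{\beta-2}\,\mathrm{d}s .
\]
Adding these equalities, we obtain
\begin{equation}\label{eq:three}
d(x|y)+d(y|\tilde y)=d(x|\tilde y)+(y-x)\,\tilde y^{\beta-1}\,\psi(y/\tilde y),
\qquad\text{where}\quad \psi(t)=\int_1^t s^{\beta-2}\,\mathrm{d}s .
\end{equation}
This is an instance of the three-point identity for Bregman divergences \citep{chen93}.

\subsection{Task}

\paragraph{Optimization problem}
The algorithm updates $\W$ and $\HH$ in turn. Transposition exchanges the two steps, and the columns of $\HH$ are updated independently. It is therefore enough to study
\[
C(\hh)=D(\vv|\W\hh)=\sum_f d\big(v_f\,\big|\,[\W\hh]_f\big)
\]
for fixed $\W\in\mathbb{R}_+^{F\times K}$ and $\vv\in\mathbb{R}_+^F$, with $\vv$ positive if $\beta\le0$. Zero columns of $\W$ play no role and are discarded. Functions of $\hh$ are considered for positive $\hh$ and extended to the boundary by taking limits.

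\paragraph{Heuristic update}
Let $\tih$ be the current iterate and put $\tilde v_f=[\W\tih]_f$. As in \citet{fi11}, we assume throughout that all $\tilde h_k$ and all $\tilde v_f$ are positive. The heuristic update $\hH$ is
\begin{equation}\label{eq:update}
h_k^{\mathrm H}=\tilde h_k\,\frac{a_k}{b_k},
\qquad
a_k=\sum_f w_{fk}\,v_f\,\tilde v_f^{\beta-2},
\qquad
b_k=\sum_f w_{fk}\,\tilde v_f^{\beta-1}.
\end{equation}
We call it \emph{monotone} if $C(\hH)\le C(\tih)$ for all such $\W$, $\vv$ and $\tih$.

\section{A factorized auxiliary function for $\beta$-NMF}\label{sec:aux}

\subsection{Auxiliary functions and Jensen's inequality}

\begin{definition}[Auxiliary function]
A function of $\hh$ is an \emph{auxiliary function} to $C$ at $\tih$ if it is nowhere smaller than $C$ and agrees with $C$ at $\tih$.
\end{definition}

Following \citet{depi93} and \citet{lee01}, put
\[
\lambda_{fk}=\frac{w_{fk}\tilde h_k}{\tilde v_f},
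\qquad
y_{fk}=\tilde v_f\,\frac{h_k}{\tilde h_k},
\]
so that $\sum_k\lambda_{fk}=1$ and $\sum_k\lambda_{fk}y_{fk}=[\W\hh]_f$. For convex functions $\varphi_1,\dots,\varphi_F$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_f\varphi_f\big([\W\hh]_f\big)\le\sum_{f,k}\lambda_{fk}\,\varphi_f(y_{fk}),
\end{equation}
with equality at $\hh=\tih$.

\subsection{Factorized auxiliary function}

The idea is to apply \eqref{eq:jensen} to the whole left-hand side of \eqref{eq:three}.

\begin{theorem}[Factorized auxiliary function]\label{th:Q}
Let $\beta\in[0,2]$ and
\begin{equation}\label{eq:Q}
Q(\hh|\tih)=C(\tih)+\sum_k\big(b_kh_k-a_k\tilde h_k\big)\,\psi\big(h_k/\tilde h_k\big).
\end{equation}
Then $C(\hh)+D(\W\hh|\W\tih)\le Q(\hh|\tih)$ for all $\hh$. In particular, $Q$ is an auxiliary function to $C$ at $\tih$.
\end{theorem}

\begin{proof}
Let $q_f(y)=d(v_f|y)+d(y|\tilde v_f)$. Differentiating the right-hand side of \eqref{eq:three} twice gives
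\begin{equation}\label{eq:convex}
q_f''(y)=2y^{\beta-2}+(\beta-2)(y-v_f)\,y^{\beta-3}=y^{\beta-3}\big[\beta\,y+(2-\beta)\,v_f\big]\ge0 .
\end{equation}
We may thus take $\varphi_f=q_f$ in \eqref{eq:jensen}. The left-hand side is $C(\hh)+D(\W\hh|\W\tih)$. By \eqref{eq:three}, the right-hand side is
\begin{equation}\label{eq:Qsum}
\sum_{f,k}\lambda_{fk}\,q_f(y_{fk})
=C(\tih)+\sum_{f,k}w_{fk}\big(\tilde v_f^{\beta-1}h_k-v_f\tilde v_f^{\beta-2}\tilde h_k\big)\,\psi\big(h_k/\tilde h_k\big)
=Q(\hh|\tih).
\end{equation}
The last assertion follows from $d\ge0$ and $\psi(1)=0$.
\end{proof}

Monotonicity is already visible, since the update \eqref{eq:update} cancels every factor $b_kh_k-a_k\tilde h_k$ in \eqref{eq:Q}.

\paragraph{The auxiliary function of F\'evotte and Idier}
We recall their function $G$ because it appears in the statement to be recovered. Let $\beta\in\mathbb{R}$, and split $d(v_f|\cdot)$ in any way into differentiable convex, concave and constant parts. Let $g_f$ be the result of replacing the concave part by its tangent at $\tilde v_f$. Then
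\begin{equation}\label{eq:G}
G(\hh|\tih)=\sum_{f,k}\lambda_{fk}\,g_f(y_{fk}).
\end{equation}
(They evaluate the tangent at $[\W\hh]_f=\sum_k\lambda_{fk}y_{fk}$, which is equivalent because the tangent is affine.) The function $g_f$ is convex, lies above $d(v_f|\cdot)$ and touches it at $\tilde v_f$. By \eqref{eq:jensen}, $G$ is therefore an auxiliary function. This is their Theorem~1, and the argument is theirs in condensed form.

Their monotonicity theorem concerns the \emph{natural} splitting. Its concave part is $y^\beta/\beta$ for $0<\beta<1$, $\log y$ for $\beta=0$, and zero for $1\le\beta\le2$. From now on $G$ refers to this choice.

\paragraph{Connections with other works}
Adding a Bregman divergence to a criterion is the principle of proximal methods \citep{cen92,chen93}. Loosening a majorizer to give it a convenient form is also a known device \citep{yang11,zhao18}. For $\beta=0$, $Q$ equals $G$ and is the function of \citet{cao99}, who showed that the heuristic update leaves its value unchanged. What we believe to be new is that the single term $D(\W\hh|\W\tih)$ makes the criterion convex and makes Jensen's bound factorize, for every $\beta\in[0,2]$.

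\section{The heuristic algorithm for $\beta$-NMF}\label{sec:algo}

\subsection{Monotonicity for $\beta\in[0,2]$}

Theorem~2 of \citet{fi11} is the case $\beta\in(0,1)$ of \eqref{eq:FI} below.

\begin{theorem}[Monotonicity]\label{th:mono}
For all $\beta\in[0,2]$,
\begin{gather}
C(\hH)+D(\W\hH|\W\tih)\le C(\tih),\label{eq:descent}\\
C(\hH)\le G(\hH|\tih)\le G(\tih|\tih)=C(\tih).\label{eq:FI}
\end{gather}
\end{theorem}

\begin{proof}
Since $b_kh_k^{\mathrm H}=a_k\tilde h_k$, we have $Q(\hH|\tih)=C(\tih)$. Theorem~\ref{th:Q} now gives \eqref{eq:descent}.

For \eqref{eq:FI} it remains to see that $G\le Q$. By \eqref{eq:Qsum} and \eqref{eq:G}, it suffices that $g_f\le q_f$. If $\beta\ge1$, then $g_f=d(v_f|\cdot)\le q_f$. If $\beta<1$, the tangent exceeds the concave part by
\[
\tilde v_f^{\beta-1}(y-\tilde v_f)-\frac{y^\beta-\tilde v_f^\beta}{\beta}=(1-\beta)\,d(y|\tilde v_f),
\]
by the definition \eqref{eq:d}; at $\beta=0$ the fraction stands for $\log(y/\tilde v_f)$. Hence $q_f-g_f=\beta\,d(\cdot|\tilde v_f)\ge0$.
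\end{proof}

\paragraph{Zeros in the data}
The vector $\hH$ is positive unless some $a_k$ vanishes. In that case $\beta>0$, and $v_f=0$ whenever $w_{fk}>0$. The variable $h_k$ then enters $C$, $D(\W\hh|\W\tih)$ and $G$ only through $d(0|y)=y^\beta/\beta$ and $d(y|\tilde v_f)$, which are continuous at $y=0$. It enters $Q$ through $b_kh_k\psi(h_k/\tilde h_k)$, which tends to $0$ with $h_k$. The proof therefore applies on letting these coordinates decrease to $0$.

\paragraph{Comparison with the original proof}
The proof of \citet{fi11} splits $d$, majorizes the two parts and separates $G$ into coordinates. A lemma, checked for each form of the splitting, identifies each coordinate function with a rescaled scalar auxiliary function whose datum is $h_k^{\mathrm H}$. That function is then evaluated at two points, and the sign of the difference is found by a further concavity argument. The values $\beta=0$ and $\beta\in[1,2]$ rest on separate arguments.

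Here monotonicity on all of $[0,2]$ follows from the identity \eqref{eq:three}, the sign of \eqref{eq:convex}, one use of Jensen's inequality and the fact that $d\ge0$. There is no splitting, no reduction lemma and no minimization. Cases arise only in the comparison with $G$, because $G$ is itself defined by cases.

The proof also describes the update differently. \citet{fi11} call a step that preserves the value of an auxiliary function a \emph{majorization-equalization} step, and note that the heuristic update is such a step for $G$ when $\beta=0$. For $Q$, it is such a step for every $\beta\in[0,2]$. Finally, \eqref{eq:descent} bounds the decrease from below. Bounds of this kind are classical for $\beta\in\{1,2\}$; see, e.g., \citet{egg90}.

\subsection{Failure of monotonicity for $\beta\notin[0,2]$}

The coefficients $\beta$ and $2-\beta$ in \eqref{eq:convex} are both nonnegative exactly on $[0,2]$. \citet{fi11} observed monotonicity numerically outside this interval and left its proof open. The next result, which is independent of the preceding proofs, shows that the restriction is necessary.

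\begin{theorem}[Sharpness]\label{th:sharp}
For every $\beta\notin[0,2]$ there exist $\W$, $\vv$ and $\tih$ with positive entries, and with $F=3$ and $K=2$, such that $C(\hH)>C(\tih)$.
\end{theorem}

\begin{proof}
We have $\beta(\beta-1)>0$ and, by \eqref{eq:d},
\[
\beta(\beta-1)\,C(\hh)=\sum_f v_f^\beta+S(\W\hh),
\qquad
S(\zz)=\sum_f z_f^{\beta-1}\big[(\beta-1)z_f-\beta v_f\big].
\]
By \eqref{eq:update}, replacing $\tih$ by $c\tih$ with $c>0$ does not change $\hH$. On the other hand, $S(c\W\tih)$ tends to $0$ as $c\to0$ if $\beta>2$, and as $c\to\infty$ if $\beta<0$. It is thus enough to find an example in which $\zz=\W\hH$ satisfies $S(\zz)>0$, and then to rescale $\tih$.

Moreover, $S(\W\hH)$ is continuous in $(\W,\vv)$ wherever $\W\tih$, the $b_k$ and $\W\hH$ are positive. We may therefore use zero entries in $\W$ and $\vv$, and replace them by small positive numbers before choosing $c$. Take $\tih=(1,1)^T$ and $0<\eps<1$.

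\medskip\noindent\emph{Case 1: $\beta>2$.} Let
\[
\W=\begin{pmatrix}\eps&1-\eps\\ \eps^{1/\beta}&0\\ 0&\eps^{-1/\beta}\end{pmatrix},
\qquad
\vv=\begin{pmatrix}1\\0\\0\end{pmatrix}.
\]
Then $h_1^{\mathrm H}=1/2$ and $h_2^{\mathrm H}=(1-\eps)/(1-\eps+\eps^{-1})<\eps$. Hence $z_1<2\eps$ and $z_2^\beta=2^{-\beta}\eps$, so that
\[
S(\zz)\ge(\beta-1)\,2^{-\beta}\eps-\beta\,(2\eps)^{\beta-1}.
\]
This is positive for small $\eps$, because $\beta-1>1$.

\medskip\noindent\emph{Case 2: $\beta<0$.} Let
\[
\W=\begin{pmatrix}1/2&1/2\\ \eps^{1/\beta}&0\\ 0&1\end{pmatrix},
\qquad
\vv=\begin{pmatrix}0\\ \eps^{1/\beta}\\1\end{pmatrix}.
\]
Then $\hH=(r,2/3)^T$ with $r=2\eps/(1+2\eps)$, and $\zz=(r/2+1/3,\ \eps^{1/\beta}r,\ 2/3)^T$. As $\eps\to0$, the first and third terms of $S(\zz)$ remain bounded. The second is
\[
\eps\,r^{\beta-1}\big[(\beta-1)r-\beta\big]\sim|\beta|\,2^{\beta-1}\eps^{\beta},
\]
which tends to $+\infty$. Again $S(\zz)>0$ for small $\eps$.
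\end{proof}

\section{Conclusions}\label{sec:conc}

We have analyzed the heuristic update by applying Jensen's inequality to $C(\hh)+D(\W\hh|\W\tih)$. The results are the following.
\begin{itemize}
\item For $\beta\in[0,2]$, this gives the auxiliary function \eqref{eq:Q}, from which monotonicity follows by substitution.
\item That function dominates the auxiliary function of \citet{fi11} term by term, which gives their inequality $G(\hH|\tih)\le G(\tih|\tih)$.
\item The heuristic update is monotone if and only if $\beta\in[0,2]$.
\end{itemize}

Two questions are not addressed here. The examples of Theorem~\ref{th:sharp} concern one step from a badly scaled starting point, and do not say whether increases can recur along a trajectory. Also, for $\beta\in[0,2]$, inequality \eqref{eq:descent} makes the divergences between successive approximations summable, but this alone does not prove that the iterates converge.

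\end{document}
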